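# Optimal Proximal Complexity of Nonconvex-PL Minimax Optimization with Nonsmooth Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The MSGDA and AdaMSGDA methods of Huang et al. (2025) solve stochastic nonconvex-PL minimax problems with a convex regularizer. They spend one proximal step on each of their $\tilde O(\epsilon^{-3})$ samples, and AdaMSGDA takes these steps in an adaptive metric. We determine how far the number of proximal steps can be reduced. Let $L$ be the smoothness constant, $\kappa$ the dual condition number and $\Delta$ the initial gap. When the regularizer is a black box and the dimension is unrestricted, every randomized algorithm needs $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ proximal steps. This holds even if it knows the smooth part of the objective completely and uses arbitrary positive definite adaptive matrices. Under the assumptions of Huang et al., we give a minibatch method that attains this bound with Euclidean proximal steps, up to an additive term independent of $\epsilon$. The leading term of its cost is $O(\kappa L\Delta\epsilon^{-2})$ exact gradients, or $O(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ samples at noise level $\sigma$.

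## 1 Introduction

Robust and adversarial learning lead to minimax problems in which the model carries a structural penalty or constraint. For nuclear norms, total variation or general convex constraints, one proximal step can cost far more than one gradient. We consider the problem
$$\min_{x}\max_{y}\ f(x,y)+\psi(x),\qquad f(x,y)=\mathbb E_\xi[f(x,y;\xi)],\tag{1}$$
where $f$ is $L$-smooth and satisfies the $\mu$-Polyak-Łojasiewicz (PL) inequality in $y$, and $\psi$ is proper, closed and convex. With $F(x)=\max_yf(x,y)$, it amounts to minimizing $\Psi=F+\psi$.

**Table 1.** Leading terms for finding an $\epsilon$-stationary point of (1), with $\kappa=L/\mu$ and with $L,\Delta,\sigma$ fixed.

| Result | Reference | Proximal steps | Exact gradients | Samples |
|---|---|---|---|---|
| Smoothed-AGDA ($\psi=0$) | Yang et al. (2022) | – | $O(\kappa\epsilon^{-2})$ | $O(\kappa^2\epsilon^{-4})$ |
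| (Ada)MSGDA | Huang et al. (2025) | $\tilde O(\mathrm{poly}(\kappa)\epsilon^{-3})$ | – | $\tilde O(\mathrm{poly}(\kappa)\epsilon^{-3})$ |
| Deterministic lower bound ($\psi=0$) | Pan and Li (2026) | – | $\Omega(\kappa\epsilon^{-2})$ | – |
| **Randomized lower bound** | Theorem 1 | $\Omega(\sqrt\kappa\epsilon^{-2})$ | unlimited | unlimited |
| **SlideGDA** | Theorem 2 | $O(\sqrt\kappa\epsilon^{-2})$ | $O(\kappa\epsilon^{-2})$ | $O(\kappa^{3/2}\epsilon^{-3})$ |

Most work on nonconvex-PL problems counts gradients or samples. Nouiehed et al. (2019) analyzed multi-step gradient descent ascent (GDA). Subsequently, Yang et al. (2022) obtained a linear dependence on $\kappa$ with the smoothing technique of Zhang et al. (2020). Huang et al. (2025) treated the regularized problem (1) using variance reduction and adaptive matrices, and Khan and Xu (2026) studied variance reduction under more general Łojasiewicz conditions. Meanwhile, Pan and Li (2026) proved that the factor $\kappa$ is unavoidable for deterministic and zero-respecting methods. Thus the $\sqrt\kappa$ rate available under strong concavity (Zhang et al., 2021) is lost under the PL condition.

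Another line of work counts the calls to each oracle separately. Gradient sliding (Lan, 2016; Lan and Ouyang, 2022) and ProxSkip (Mishchenko et al., 2022) skip most calls to an expensive oracle, but their guarantees rely on convexity. Woodworth and Srebro (2016) proved lower bounds for Euclidean proximal oracles in convex finite sums.

Two questions remain for (1). First, can adaptive matrices reduce the number of proximal steps? If $F$ is quadratic, a suitable matrix removes $\kappa$ altogether (Remark 1). Second, can the proximal steps be accelerated although the gradient steps cannot? Nesting gradient ascent inside an accelerated method for $\Psi$ saves proximal steps, but the resulting gradient bound is $\tilde O(\kappa^{3/2}\epsilon^{-2})$. Our contributions are as follows.

1. We construct a single function $f$, in high dimension, for which a black-box regularizer requires $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ proximal steps. The algorithm may know $f$ and choose its matrices by any rule.
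2. We propose SlideGDA, which matches this bound up to a numerical constant once $L\Delta/\epsilon^2$ exceeds a logarithmic threshold.
3. We show that SlideGDA keeps the leading gradient complexity $O(\kappa L\Delta\epsilon^{-2})$ without noise, and the sample complexity $O(\epsilon^{-3})$ with noise. Unlike MSGDA, it uses minibatches.

### Notations

Norms are Euclidean and $t_+=\max\{t,0\}$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. We write $\kappa=L/\mu\ge1$ and $K=L\Delta/\epsilon^2$. The gradient mapping is
$$\mathcal G_\gamma(x)=\big(x-\mathrm{prox}_{\gamma\psi}(x-\gamma\nabla F(x))\big)/\gamma .$$
It satisfies $\|\mathcal G_\gamma(x)\|\le\mathrm{dist}(0,\partial\Psi(x))$ for all $\gamma>0$, where $\partial\Psi=\nabla F+\partial\psi$.

## 2 Methods

In this section, we describe the hard instance and the algorithm. An *adaptive proximal step* takes any matrix $A\succ0$ and any vector $w$, and returns
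$$\arg\min_x\big\{\langle w,x\rangle+\tfrac12x^TAx+\psi(x)\big\}.\tag{2}$$
This covers the primal steps of MSGDA and AdaMSGDA, as well as proximal Newton steps.

### 2.1 Hard Instance for Adaptive Proximal Steps

Fix odd positive integers $n,J$, and set
$$T=nJ,\quad \tau=\frac1{50n},\quad R=10n(J+1),\quad\Gamma=2(n-1)+\frac2n,\quad B=n\Gamma\le2n^2 .$$
The variable $x$ has blocks $l=0,\dots,T$, each of dimension $d$. Block $l$ contains unit vectors $e_{l,1},\dots,e_{l,m}$, chosen in Lemma 2. Let $\lambda_l=n^{-1/2}$ if $n$ divides $l$, and $\lambda_l=1$ otherwise. Put $v_{l,i}(x)=\lambda_l\langle e_{l,i},x\rangle$, and define
$$\mathcal C=\{x:\ |v_{l-1,i}(x)-v_{l,i}(x)|\le\tau\ \text{ for all odd }l\text{ and all }i\},$$
$$f(x,y)=\frac{B}{2(B+1)}\,\mathrm{dist}(x+y,\mathcal C)^2-\frac12\|y\|^2-\|x\|^2.\tag{3}$$

The regularizer hides a *path* $I=(i_0,\dots,i_T)$ with $i_{l-1}=i_l$ for odd $l$. Write $v_l=v_{l,i_l}$, $r_l=v_{l-1}-v_l$ and $\omega_l=\|\nabla r_l\|^2=\lambda_{l-1}^2+\lambda_l^2$. Let
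$$\phi_0(s)=2(1-s)_+,\qquad\phi_k(s)=2\min\{(|s|-\tfrac1{50})_+,(1-s)_+\}\quad(k\ge1),$$
and $\Upsilon_k(s)=\int_s^\infty\phi_k$. For $\|x\|\le R$, set
$$\psi_I(x)=\|x\|^2+n\sum_{k=0}^J\Upsilon_k(v_{kn}(x))+\sum_{l\ge2\text{ even}}\frac B{2\omega_l}(|r_l(x)|-\tau)_+^2,\tag{4}$$
and set $\psi_I=+\infty$ elsewhere. Each $\phi_k$ is 2-Lipschitz, so $\psi_I$ is convex. For even $l$, the *truncation* $\psi_I^l$ replaces $v_j$ by $0$ for all $j>l$. It is also convex.

The chain with nonconvex site potentials follows Carmon et al. (2021). Dividing its links between two oracles follows Arjevani and Shamir (2015) and Woodworth and Srebro (2016), and the latter also use flat regions to hide later links. The additional idea here is that $f$ contains many more candidate links than a matrix can describe. The algorithm then faces a form of pointer chasing (Nisan and Wigderson, 1993).

### 2.2 SlideGDA Algorithm for NC-PL Minimax Optimization

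We divide $f$ and $\psi$ by $L$, so that $L=1$. Set
$$N=\lceil20\sqrt\kappa\rceil,\qquad\theta=\frac1N,\qquad\nu=\frac1{48\kappa},\qquad\pi_c(u)=\mathrm{prox}_{\psi/4}(c+u/4).$$
The state consists of a center $c$, the variables $x,y$, a multiplier $u$ and a momentum point $a$.

> **Algorithm 1: Run$(E,S,\rho)$**
>
> 1. Set $\alpha=\max\{S^{-1/2},1/(NE)\}$ and $b=\lceil400/\alpha+\alpha S\rceil$. Let $g=(g^x,g^y)$ be the mean of $S$ sample gradients at $(x,y)$.
> 2. For each of $E$ epochs, execute lines 3–5.
> 3. Set $\bar u=u$ and $q=\pi_c((1-\theta)\bar u+\theta a)$.
> 4. Repeat the following update $N$ times, each time with a fresh minibatch $\mathcal B$ of size $b$:
> $$z=\frac{\theta a+\nu\bar u+x-q}{\theta+\nu},\qquad u^+=u+\theta^2(z-\bar u),$$
> $$x^+=c-\tfrac14(u+g^x),\qquad y^+=y+\tfrac14g^y,$$
> $$g^+=\nabla f(x^+,y^+;\mathcal B)+(1-\alpha)\big(g-\nabla f(x,y;\mathcal B)\big).$$
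> 5. Replace $a$ by the mean of these $N$ points $z$. Record the state. Replace $c$ by $c+\rho(x-c)$.

Only line 3 accesses $\psi$. Line 4 spreads one Nesterov step on the multiplier over $N$ short moves, so that ordinary gradient ascent in $y$ can follow it. This applies the sliding idea of Lan (2016) to a Fenchel dual problem that is nonconvex in $y$. The moving center comes from smoothed GDA, and the estimator $g$ is STORM (Cutkosky and Orabona, 2019).

Let $\Delta_1$ bound the initial dual gap (Assumption 4), and let $C$ be a sufficiently large numerical constant. Define
$$\Lambda=\log\big(2\kappa(1+\Delta_1/\Delta)\big),\quad S_1=\lceil1+C\kappa\sigma^2/\epsilon^2\rceil,\quad S_2=\lceil1+C\kappa^3\sigma^2/\epsilon^2\rceil .$$

> **Algorithm 2: SlideGDA**
>
> 1. Set $c=x=0$ and $y=0$. Let $u=a$ be minus the mean of $S_1$ samples of $\nabla_xf(0,0;\xi)$.
> 2. Call Run$(16N,S_1,0)$ a total of $\lceil C\Lambda\rceil$ times.
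> 3. Call Run$(\lceil CNK\rceil,S_1,\theta/256)$. Return to a uniformly chosen state recorded in this call.
> 4. Call Run$(16N,S_2,0)$ a total of $\lceil C\Lambda\rceil$ times.
> 5. Output $\hat x=\pi_c(u)$.

## 3 Complexity Analysis

In this section, we state both bounds. The proofs are in the Appendix. We use Assumptions 1–4 of Huang et al. (2025), with the initial point placed at the origin.

**Assumption 1.** For every $x$, the maximum $F(x)$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(F(x)-f(x,y))$ for all $y$.

**Assumption 2.** Every $f(\cdot,\cdot;\xi)$ is jointly $L$-smooth.

**Assumption 3.** The sample gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 4.** With $\Psi^*=\inf\Psi$, we have $\Psi(0)-\Psi^*\le\Delta<\infty$ and $F(0)-f(0,0)\le\Delta_1$.

**Lemma 1** (Nouiehed et al., 2019, Lemma A.5, with a looser constant). *The function $F$ is $2\kappa L$-smooth, and $\nabla F(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$.*

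Moreover, $F+\frac L2\|\cdot\|^2$ is a maximum of convex functions and hence convex.

### 3.1 Lower Bound for Adaptive Proximal Steps

In Lemmas 2–3 and Appendix A.1, the integers $n,J$ are fixed and asymptotic notation refers to $d\to\infty$.

**Lemma 2.** *There are $m=m(d)\to\infty$ and vectors $e_{l,i}$ with the following properties.*

*(a) Inner products of distinct vectors have absolute value at most $d^{-1/3}$.*

*(b) Fix any even $l<T$, any $(A,w)$ and any $i_0,\dots,i_{l-1}$. Let $X$ be the output of (2) for $\psi_I^l$. Then $|v_{l+1}(X)|<\tau/2$ for all but an $o(1)$ fraction of the values of $i_l=i_{l+1}$, uniformly over these choices.*

**Lemma 3.** *For large $d$ and every path $I$, each $x$ with $\|x\|\le R$ and $v_T(x)<1/2$ satisfies $\mathrm{dist}(0,\partial\Psi(x))\ge\sqrt n/8$.*

**Theorem 1.** *There is a numerical constant $c_0>0$ with the following property. Let $\kappa\ge6$ and $K\ge5000$. In sufficiently high dimension, there exist one function $f$, which is $\mu$-strongly concave in $y$, and a finite family of closed convex regularizers satisfying Assumptions 1–4 with $\sigma=\Delta_1=0$.*

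*Suppose a randomized algorithm knows $f$ and the family, and accesses $\psi$ only through at most $c_0\sqrt\kappa K$ steps (2). Then, for some member of the family, its output satisfies*
$$\mathbb E\|\mathcal G_\gamma(\hat x)\|>\epsilon\qquad\text{for all }0<\gamma\le1/(2\kappa L).$$

**Remark 1.** The range of $\gamma$ includes that of MSGDA, whose analysis requires $\gamma\le1/(16\kappa L)$. The theorem cannot hold with a quadratic $F$. In that case, (2) with $A=\nabla^2F+2LI$ performs an exact proximal point step on $\Psi$, and $O(K)$ such steps suffice. The theorem also says nothing about an explicitly known regularizer such as $\|x\|_1$.

### 3.2 Convergence Analysis of SlideGDA Algorithm

Let $L=1$ and fix a center $c$. A tilde means adding $2\|x-c\|^2$, which defines $\tilde f$, $\tilde F$ and $\tilde\psi$. Let $x^*$ minimize $\tilde F+\tilde\psi$, with minimum value $M(c)$. Put $u^*=-\nabla\tilde F(x^*)\in\partial\tilde\psi(x^*)$, and define
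$$H(u,y)=\tilde F(x^*)-\min_x\{\tilde f(x,y)+\langle u,x-x^*\rangle\},$$
$$h(u)=\tilde\psi(x^*)-\min_x\{\tilde\psi(x)-\langle u,x-x^*\rangle\}.$$
Denote the first minimizer by $X(u,y)$. The second is $\pi_c(u)$. Our Lyapunov function is
$$V=H(u,y)+h(u)+\|x-X(u,y)\|^2+\tfrac{\theta^2}2\|a-u^*\|^2 .$$

For a step of line 4, write $r=\|x-X(u,y)\|$ and $\delta=g-\nabla f(x,y)$. A dot denotes an increment, as in $\dot u=u^+-u$. Summing over the steps of one epoch, put
$$\mathcal D=\sum\Big(\tfrac{\theta^2}2H+\tfrac38r^2+\tfrac12\|\dot y\|^2+\|\dot u\|^2\Big),\qquad\mathcal E=\sum\|\delta\|^2 .$$

**Lemma 4.** *Let $V$ be the value at the start of an epoch, and $V^+$ the value at its recorded state. Then*
$$(1+\theta/8)V^++\mathcal D/2\le V+\mathcal E .$$

**Theorem 2.** *Under Assumptions 1–4 and $K\ge1$, SlideGDA returns $\hat x$ with $\mathbb E\,\mathrm{dist}(0,\partial\Psi(\hat x))\le\epsilon$. It uses $O(\sqrt\kappa(K+\Lambda))$ Euclidean proximal steps and*
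$$O\Big(\kappa K+\frac{\kappa^{3/2}K\sigma}\epsilon+\Lambda\Big(\kappa+\frac{\kappa^{5/2}\sigma}\epsilon+\frac{\kappa^3\sigma^2}{\epsilon^2}\Big)\Big)$$
*stochastic gradient evaluations.*

**Remark 2.** For $\kappa\ge6$ and $K\ge\max\{5000,\Lambda\}$, the two theorems show that the proximal complexity of (1) is $\Theta(\sqrt\kappa L\Delta\epsilon^{-2})$. It is the same under the PL condition and under strong concavity. For $\sigma=0$, SlideGDA simultaneously uses $O(\kappa K)$ gradients. It is zero-respecting when $\psi=0$, and this count matches the lower bound of Pan and Li (2026) for such methods. We make no optimality claim for the terms involving $\sigma$.

## 4 Conclusion

We determined the proximal complexity of nonconvex-PL minimax optimization with a black-box convex regularizer, for small $\epsilon$ and unrestricted dimension. The $\tilde O(\epsilon^{-3})$ proximal steps of MSGDA can be reduced to $O(\sqrt\kappa\epsilon^{-2})$ while keeping $O(\epsilon^{-3})$ samples. In the worst case, no choice of adaptive matrices reduces the order further.

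## References

- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2021). Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*.
- Cutkosky, A. and Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Huang, F., Xuan, C., Wang, X., Zhang, S., and Chen, S. (2025). Enhanced adaptive gradient algorithms for nonconvex-PL minimax optimization. *AISTATS*. arXiv:2303.03984.
- Khan, M. and Xu, Y. (2026). A variance reduced framework for nonconvex-nonconcave stochastic minimax problems with extended Kurdyka-Łojasiewicz property. arXiv:2602.20357.
- Lan, G. (2016). Gradient sliding for composite optimization. *Mathematical Programming*.
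- Lan, G. and Ouyang, Y. (2022). Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*.
- Mishchenko, K., Malinovsky, G., Stich, S., and Richtárik, P. (2022). ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*.
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*.
- Nouiehed, M., Sanjabi, M., Huang, T., Lee, J., and Razaviyayn, M. (2019). Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*.
- Pan, S. and Li, J. (2026). Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.
- Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
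- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Yang, J., Orvieto, A., Lucchi, A., and He, N. (2022). Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*.
- Zhang, J., Xiao, P., Sun, R., and Luo, Z. (2020). A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*.
- Zhang, S., Yang, J., Guzmán, C., Kiyavash, N., and He, N. (2021). The complexity of nonconvex-strongly-concave minimax optimization. *UAI*.

## A Appendix

We first record the standard facts used in the proofs.

**Lemma 5.**

*(a) Suppose a parametrized family of sets is defined by a formula over the reals with two quantifier blocks, boundedly many polynomials of bounded degree, and $D$ variables in total. Then its VC dimension is $D^{O(1)}$.*

*(b) For a family of VC dimension at most $v$ and $m$ independent samples, the expected largest difference between empirical and true probabilities is $O(\sqrt{v/m})$.*

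*(c) If $\varphi\ge0$ is $\beta$-smooth, then $\|\nabla\varphi\|^2\le2\beta\varphi$, so $\sqrt\varphi$ is $\sqrt{\beta/2}$-Lipschitz.*

*(d) If $\varphi+\frac12\|\cdot\|^2$ is proper, closed and convex, and $\beta\ge2$, then $c\mapsto\min_x\{\varphi(x)+\frac\beta2\|x-c\|^2\}$ is $\beta$-smooth.*

For (a), quantifier elimination (Renegar, 1992) gives a quantifier-free formula with $s$ polynomials of degree at most $t$, where $s,t\le2^{D^{O(1)}}$. The VC dimension is then at most $2D\log_2(8est)$ (Goldberg and Jerrum, 1995, Theorem 2.2). Part (b) is Theorem 8.3.23 of Vershynin (2018).

### A.1 Lower Bound for Adaptive Proximal Steps

**Proof of Lemma 2.** Fix an even $l<T$. The truncation $\psi_I^l$ depends only on the selected vectors $e_0,\dots,e_l$, and its definition makes sense for arbitrary unit vectors in these blocks. Let $X(A,w,e_0,\dots,e_l)$ be the corresponding output of (2). Consider the sets
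$$\big\{(e_l,e_{l+1}):\ |\langle e_{l+1},X(A,w,e_0,\dots,e_l)\rangle|\ge\tau/2\big\},$$
parametrized by $(A,w,e_0,\dots,e_{l-1})$.

The point $X$ has norm at most $R$ and does not depend on $e_{l+1}$. By Markov's inequality, each set has probability at most $4R^2/(\tau^2d)$ under independent uniform unit vectors.

Membership says that there exists a point in the ball which satisfies the displayed inequality and whose objective value is at most that of every point in the ball. This formula has two quantifier blocks and $O(d^2)$ variables. The objective is piecewise polynomial in all variables, with degree and number of pieces independent of $d$. By Lemma 5(a), the VC dimension is at most $d^{p}$ for some fixed integer $p$.

Take $m=d^{p+1}$, and draw all $e_{l,i}$ independently and uniformly in their blocks. By Lemma 5(b) and $\lambda_{l+1}\le1$, property (b) holds with probability $1-o(1)$. Property (a) fails with probability at most $2(T+1)m^2\exp(-d^{1/3}/2)=o(1)$. Hence some realization has both properties. ∎

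Property (a) implies that, for large $d$,
$$\#\{(l,i):|\langle e_{l,i},x\rangle|\ge\tau/2\}\le8R^2/\tau^2\qquad\text{whenever }\|x\|\le R.\tag{5}$$
Indeed, any $\lfloor8R^2/\tau^2\rfloor+1$ of the vectors have a Gram matrix of norm at most 2. Their squared inner products with $x$ therefore sum to at most $2R^2$.

**Proof of Lemma 3.** *The value function.* The first term of (3) is convex and jointly 2-smooth. As a function of $y$, it is $\frac B{B+1}$-smooth. Thus $f$ is 2-smooth and $\frac1{B+1}$-strongly concave in $y$.

Let $\Pi$ be the projection onto $\mathcal C$, and $p=x-\Pi x$. The dual gradient vanishes at $y=Bp$, which gives
$$F(x)=\tfrac B2\mathrm{dist}(x,\mathcal C)^2-\|x\|^2 .$$
Hence $\Psi$ is the indicator of the ball plus
$$\Theta(x)=\frac B2\mathrm{dist}(x,\mathcal C)^2+\sum_{l\ge2\text{ even}}\frac B{2\omega_l}(|r_l(x)|-\tau)_+^2+n\sum_{k=0}^J\Upsilon_k(v_{kn}(x)).$$
In particular,
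$$\Psi\ge0,\qquad\Psi(0)\le n(J+1),\qquad F(0)=f(0,0).\tag{6}$$

*A test direction.* Put $s_k=v_{kn}(x)$, with $s_{-1}=s_0$ and $s_{J+1}=s_J$. The weights $\omega_l$ sum to $\Gamma$ over each segment $(kn,(k+1)n]$. For fixed $k$, define $\zeta$ in the span of the selected vectors by $v_{kn}(\zeta)=1$ and, for $1\le l\le T$,
$$r_l(\zeta)=\begin{cases}-\omega_l/\Gamma,&(k-1)n<l\le kn,\\ \ \ \omega_l/\Gamma,&kn<l\le(k+1)n,\\ \ \ 0,&\text{otherwise.}\end{cases}$$
Then $0\le v_l(\zeta)\le1$, and $v_l(\zeta)=0$ for $|l-kn|\ge n$. So $\|\zeta\|^2\le3n$.

The vector $p$ is a linear combination of the normals of the constraints active at $\Pi x$. Since $0\in\mathcal C$, both $p$ and $\Pi x$ have norm at most $R$. By (5), there are $O(1)$ active normals. Their pairwise inner products are $o(1)$, so their coefficients are $O(1)$.

Normals outside the path have inner product $o(1)$ with $\zeta$ and with every $\nabla r_l$. Thus, for odd $l$, the coefficient of $\nabla r_l$ is $r_l(p)/\omega_l+o(1)$, and
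$$\langle p,\zeta\rangle=\sum_{l\text{ odd}}\frac{r_l(p)\,r_l(\zeta)}{\omega_l}+o(1),\qquad|r_l(p)-r_l(x)|\le\tau .$$
These estimates are uniform in $x$ and $I$. For even $l$, the derivative of $\frac12(|r|-\tau)_+^2$ also differs from $r$ by at most $\tau$. The sums of $r_l(x)$ over the two segments telescope. Using $B/\Gamma=n$ and $2n\tau=1/25$, we obtain
$$-\langle\nabla\Theta(x),\zeta\rangle\ge n\big(Z_k-\tfrac1{25}\big)-o(1),\qquad Z_k=s_{k-1}-2s_k+s_{k+1}+\phi_k(s_k).\tag{7}$$

*Choice of $k$.* We claim that some $Z_k\ge\frac13-\frac1{25}$. Note that $\phi_k(s)\ge2|s|-\frac1{25}$ for $s\le\frac12$.

If $\min_ks_k\le-\frac16$, take a minimizing $k$. Then $Z_k\ge\phi_k(s_k)\ge\frac13-\frac1{25}$.

Otherwise, take the first $k\ge0$ with $s_k<\frac12$, which exists because $s_J<\frac12$. If $k\ge1$, then $Z_k\ge\frac12-\frac16-\frac1{25}$. If $k=0$, then $Z_0=s_1-3s_0+2\ge\frac13$. This proves the claim.

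Since $\frac13-\frac2{25}>\frac14$, inequality (7) gives $\|\nabla\Theta(x)\|^2\ge n/48$ for large $d$.

*The boundary.* The distance and link terms of $\Theta$ are convex and minimized at $0$. Also $s\phi_k(s)\le\frac12$ for all $s$. Hence
$$\langle\nabla\Theta(x),x\rangle\ge-n(J+1)/2=-R/20 .$$
If $\|x\|=R$, every subgradient of $\Psi$ has the form $\nabla\Theta(x)+tx$ with $t\ge0$. Its squared norm is at least
$$\frac n{48}-\frac{tR}{10}+t^2R^2\ge\frac n{48}-\frac1{400}\ge\frac n{64}.\qquad∎$$

**Proof of Theorem 1.** Let $n$ and $J$ be the largest odd integers with $6n^2\le\kappa$ and $2178(J+1)\le K$. The condition number of (3) is at most $2(B+1)\le\kappa$. We first work with this unscaled instance, for which $L=2$.

Suppose the algorithm makes $P\le(T-1)/2$ calls, numbered $k=0,\dots,P-1$. Fix its random seed, and draw $i_0,i_2,\dots,i_{T-1}$ independently and uniformly. Consider the simulated run in which call $k$ is answered using $\psi_I^{2k}$. Denote the answer by $X_k$.

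In this run, the query in call $k$ depends only on $i_0,\dots,i_{2k-2}$. By Lemma 2(b), $|v_{2k+1}(X_k)|<\tau/2$ with probability $1-o(1)$. For $l\ge2k+2$, the index $i_l$ is independent of $X_k$. So (5) gives $|v_l(X_k)|<\tau/2$ with probability $1-O(1/m)$.

Likewise, $i_T=i_{T-1}$ is independent of the simulated output $\hat x$. The projection $\bar x$ of $\hat x$ onto the ball therefore satisfies $|v_T(\bar x)|<\tau/2$ with probability $1-O(1/m)$.

For large $d$, all these events hold together with probability at least $1/2$. On this joint event, $\psi_I$ agrees with $\psi_I^{2k}$ near $X_k$. By convexity, $X_k$ is then also the true answer. Induction on $k$ shows that the real and simulated runs coincide.

On the same event, suppose that $\|\mathcal G_\gamma(\hat x)\|<\sqrt n/16$, and let $x^+=\hat x-\gamma\mathcal G_\gamma(\hat x)$. This point lies in the ball, so $\|x^+-\bar x\|\le\gamma\sqrt n/16$. Hence $v_T(x^+)<1/2$. Moreover,
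$$\mathcal G_\gamma(\hat x)+\nabla F(x^+)-\nabla F(\hat x)\in\partial\Psi(x^+).$$
By Lemma 1 and the bound on $\gamma$, this vector has norm less than $\sqrt n/8$, contradicting Lemma 3. Averaging over the seed and the path gives one path with $\mathbb E\|\mathcal G_\gamma(\hat x)\|\ge\sqrt n/32$ for all admissible $\gamma$.

Finally, replace $f$ by $\frac L2t^2f(x/t,y/t)$ and $\psi_I$ by $\frac L2t^2\psi_I(x/t)$, where $\frac L2t\sqrt n=33\epsilon$. The scaled function is $L$-smooth and $\mu$-strongly concave in $y$, and the expected gradient mapping exceeds $\epsilon$. By (6), the initial gap is at most $2178(J+1)\epsilon^2/L\le\Delta$. Thus more than $nJ/2$ calls are needed, and $nJ/2\ge c_0\sqrt\kappa K$. ∎

### A.2 Convergence Analysis of SlideGDA Algorithm

Throughout this subsection $L=1$, and our parameters satisfy $\theta^2\le\nu/8$.

**Lemma 6.** *The function $h$ is convex, nonnegative and $\frac14$-smooth, with $h(u^*)=0$ and $\nabla h(u)=\pi_c(u)-x^*$. The function $H$ is 2-smooth, with $\nabla_uH=x^*-X$ and $\nabla_yH=-\nabla_yf(X,y)$. Moreover,*
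$$H\ge\tfrac32\|\nabla_uH\|^2,\qquad H\ge\frac{\|u-u^*\|^2}{12\kappa},\tag{8}$$
$$\langle\nabla_uH,u-u^*\rangle\ge H-\tfrac\kappa2\|\nabla_yH\|^2 .\tag{9}$$

*Proof.* Up to an affine term, $h$ is the conjugate of the 4-strongly convex function $\tilde\psi$. Together with $u^*\in\partial\tilde\psi(x^*)$, this gives the claims about $h$.

The point $X$ is the fixed point of the $\frac14$-contraction $x\mapsto c-\frac14(u+\nabla_xf(x,y))$. Therefore
$$\|X-X'\|\le\tfrac13\big(\|u-u'\|+\|y-y'\|\big)+\tfrac43\|c-c'\|.\tag{10}$$
Danskin's theorem gives $\nabla H$, and (10) gives its smoothness.

The first inequality of (8) holds because $\tilde f(\cdot,y)$ is 3-strongly convex and $\tilde f(x^*,y)\le\tilde F(x^*)$. The second follows by inserting
$$\tilde f(x,y)\le\tilde F(x)\le\tilde F(x^*)-\langle u^*,x-x^*\rangle+3\kappa\|x-x^*\|^2$$
into the definition of $H$. Finally, the PL inequality and the convexity of $\tilde F$ give
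$$\tilde f(X,y)\ge\tilde F(x^*)-\langle u^*,X-x^*\rangle-\tfrac\kappa2\|\nabla_yf(X,y)\|^2,$$
which rearranges to (9). ∎

**Proof of Lemma 4.** *One step.* We have $\|g^y+\nabla_yH\|\le r+\|\delta\|$ and $\dot y=g^y/4$. Expanding the square gives
$$\langle\nabla_yH,\dot y\rangle\le-\tfrac18\|\nabla_yH\|^2-2\|\dot y\|^2+\tfrac14(r^2+\|\delta\|^2).$$
The contraction property and (10) give
$$(r^+)^2\le\tfrac14(r^2+\|\delta\|^2)+\tfrac49(\|\dot u\|^2+\|\dot y\|^2).$$
Put $W=H+r^2$. By the 2-smoothness of $H$,
$$W^+\le W-\tfrac12r^2-\tfrac12\|\dot y\|^2-\tfrac18\|\nabla_yH\|^2+\tfrac12\|\delta\|^2+2\|\dot u\|^2+\langle\nabla_uH,\dot u\rangle.\tag{11}$$

To bound the last term, let $w=(1-\theta)\bar u+\theta a$ and $s=\nabla h(w)=q-x^*$. By the definition of $z$,
$$\nabla_uH=\theta(a-z)+\nu(\bar u-z)-s+(x-X).$$
Take the inner product with $z-u^*$, expand the squares, and use $\langle x-X,z-u^*\rangle\le r^2/\nu+\frac\nu4\|z-u^*\|^2$. This gives
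$$\langle\nabla_uH,z-u^*\rangle\le\Xi(z)+\frac{r^2}\nu+\frac\nu2\|\bar u-u^*\|^2-\frac\nu2\|z-\bar u\|^2,$$
where $\Xi$ is the concave function
$$\Xi(z)=-\langle s,z-u^*\rangle+\tfrac\theta2\big(\|a-u^*\|^2-\|z-u^*\|^2-\|z-a\|^2\big)-\tfrac\nu4\|z-u^*\|^2 .$$
By (8),
$$\tfrac\nu2\|\bar u-u^*\|^2\le\tfrac14H+\nu\|u-\bar u\|^2,\qquad\langle\nabla_uH,u-\bar u\rangle\le\tfrac14H+\tfrac23\|u-\bar u\|^2 .$$
Now write $z-\bar u=(z-u^*)+(u^*-u)+(u-\bar u)$ and apply (9) to the middle part. Multiplying by $\theta^2\le\nu/8$, we get
$$\langle\nabla_uH,\dot u\rangle\le-\tfrac{\theta^2}2H+\tfrac18\|\nabla_yH\|^2+\tfrac18r^2+\theta^2\|u-\bar u\|^2-4\|\dot u\|^2+\theta^2\Xi(z).\tag{12}$$

*One epoch.* Let $a^+$ be the mean of the points $z$. Cauchy–Schwarz gives $\theta^2\sum\|u-\bar u\|^2\le\sum\|\dot u\|^2$. Summing (11)–(12) and applying Jensen's inequality to $\Xi$ yields
$$W_N\le W_0-\mathcal D+\tfrac12\mathcal E+\theta\,\Xi(a^+).$$
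The final multiplier is $u_N=(1-\theta)\bar u+\theta a^+=w+\theta(a^+-a)$. The tangent of $h$ at $w$ is at most $h(\bar u)$ at $\bar u$, and at most $0$ at $u^*$. By smoothness,
$$h(u_N)\le(1-\theta)h(\bar u)+\theta\langle s,a^+-u^*\rangle+\tfrac{\theta^2}8\|a^+-a\|^2 .$$
Adding the last two inequalities gives
$$V^+\le V-\mathcal D-\theta h(\bar u)-\tfrac{\theta\nu}4\|a^+-u^*\|^2+\tfrac12\mathcal E.\tag{13}$$

*Contraction.* By (8), $\langle\nabla_uH,\dot u\rangle\le\frac\theta2H+\frac1{3\theta}\|\dot u\|^2$. Hence (11) gives $W_N\le W_t+\mathcal D/\theta+\mathcal E/2$ for every $t<N$. The mean of $W_0,\dots,W_{N-1}$ is at most $2\mathcal D/\theta$, so
$$W_N\le3\mathcal D/\theta+\mathcal E/2 .$$
By Lemma 5(c),
$$h(u_N)\le2h(\bar u)+\tfrac14\|u_N-\bar u\|^2\le2h(\bar u)+\frac{\mathcal D}{4\theta}.$$
Consequently,
$$\theta V^+\le\tfrac{13}4\mathcal D+2\theta h(\bar u)+\tfrac{\theta^3}2\|a^+-u^*\|^2+\tfrac\theta2\mathcal E .$$
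Adding one eighth of this inequality to (13) proves the lemma. ∎

**Lemma 7.** *Let $\rho=\theta/256$ and $\Omega=M(c)-\Psi^*+V\ge0$. Let $\Omega'$ be its value after one epoch, including the center update. Then*
$$\Omega'\le\Omega-\tfrac\theta{64}\big(\|c-x^*\|^2+V^+\big)-\tfrac12\mathcal D+\mathcal E .$$

*Proof.* We first show that $\sqrt V$ is $\sqrt{10}$-Lipschitz in $c$, with the other state variables fixed. We have
$$H+h=M(c)-\min_x\{\tilde f(x,y)+\langle u,x\rangle\}-\min_x\{\tilde\psi(x)-\langle u,x\rangle\}.$$
By Lemma 5(d), this nonnegative function is 16-smooth in $c$. Its square root is therefore $\sqrt8$-Lipschitz.

It vanishes at $(u^*,y^*)$ when $y^*$ maximizes $f(x^*,\cdot)$. Evaluating this pair at another center $c'$ and using (8) gives
$$\|u^*(c)-u^*(c')\|^2\le96\kappa\|c-c'\|^2 .$$
Together with (10), this bounds the squared Lipschitz constant of $\sqrt V$ by $8+\frac{16}9+48\kappa\theta^2<10$.

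With $\dot c=\rho(x-c)$, Young's inequality now gives
$$V'\le(1+\tfrac\theta{32})V^++\tfrac{330}\theta\|\dot c\|^2 .$$
Using $x^*$ as a trial point in the definition of $M(c+\dot c)$, we also get
$$M(c+\dot c)\le M(c)+4\rho\big(\|x-x^*\|^2-\|c-x^*\|^2\big)-(4/\rho-4)\|\dot c\|^2 .$$
Here $4/\rho-4\ge330/\theta$, and $\|x-x^*\|^2\le2V^+$ by (8). Adding the two bounds and applying Lemma 4 proves the claim. ∎

**Lemma 8.** *Condition on the state at the start of Run$(E,S,\rho)$. Let $\bar{\mathcal D}$ and $\bar{\mathcal E}$ be the expected sums of $\mathcal D$ and $\mathcal E$ over its epochs. Then*
$$\bar{\mathcal E}\le4NE\sigma^2/S+\bar{\mathcal D}/20.\tag{14}$$
*The run uses $E$ proximal steps and $O(S+NE\sqrt S)$ stochastic gradients. If $E=16N$ and $\rho=0$, then*
$$\mathbb EV_{\rm end}\le\tfrac12V_{\rm start}+80N^2\sigma^2/S.\tag{15}$$

*Proof.* All updates are Lipschitz, so all second moments are finite. The error $\delta^+$ equals $(1-\alpha)\delta$ plus a conditionally centered minibatch term. That term is $(1-\alpha)$ times the noise in a gradient difference, plus $\alpha$ times the noise in a gradient. Assumptions 2–3 give the usual STORM recursion
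$$\mathbb E\|\delta^+\|^2\le(1-\alpha)\mathbb E\|\delta\|^2+\tfrac2b\big(\mathbb E\|(\dot x,\dot y)\|^2+\alpha^2\sigma^2\big).$$
Since $\|\dot x\|\le\frac54r+\frac14\|\delta\|$, each epoch satisfies $\sum\|(\dot x,\dot y)\|^2\le9\mathcal D+\mathcal E$. The initial mean squared error is at most $\sigma^2/S$. Summing the recursion and using $\alpha\ge1/(NE)$, $\alpha b\ge400$ and $b\ge\alpha S$, we obtain
$$\bar{\mathcal E}\le3NE\sigma^2/S+(9\bar{\mathcal D}+\bar{\mathcal E})/200 .$$
This implies (14). The cost follows from the definitions of $\alpha$ and $b$.

For $\rho=0$, Lemma 4 gives $\bar{\mathcal D}\le2(V_{\rm start}+\bar{\mathcal E})$. With $E=16N$, inequality (14) then yields $\bar{\mathcal E}\le V_{\rm start}/9+80N^2\sigma^2/S$. Since $(1+\theta/8)^{16N}\ge3$, Lemma 4 also gives $\mathbb EV_{\rm end}\le V_{\rm start}/3+\bar{\mathcal E}$. This proves (15). ∎

**Proof of Theorem 2.** Dividing the objective by $L$ leaves $\kappa$, $K$, $\Lambda$ and $\sigma/\epsilon$ unchanged. In these units $\epsilon^2\le\Delta$.

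*Line 1.* Let $u_0=-\nabla_xf(0,0)$ and $Q(x)=\psi(x)-\psi(0)-\langle u_0,x\rangle$. The function $F-f(\cdot,0)$ is nonnegative and $3\kappa$-smooth, so $\|\nabla F(0)+u_0\|^2\le6\kappa\Delta_1$. Therefore
$$-\Delta\le\Psi(x)-\Psi(0)\le Q(x)+2\kappa\|x\|^2+2\Delta_1 .$$
Apply this at $x/\kappa$ and use $Q(x/\kappa)\le Q(x)/\kappa$. We get $Q(x)+2\|x\|^2\ge-\kappa(\Delta+2\Delta_1)$. Since $X(u_0,0)=0$ and $M(0)\le\Psi(0)$,
$$H(u_0,0)+h(u_0)\le\Delta_1-\min_x\{Q(x)+2\|x\|^2\}\le\Delta_1+\kappa(\Delta+2\Delta_1).$$
The sampled multiplier satisfies $\mathbb E\|u-u_0\|^2\le\sigma^2/S_1\le\Delta$. Lemma 5(c), (8) and (10) now give $\mathbb EV=O(\kappa(\Delta+\Delta_1))$.

*Line 2.* Iterating (15) gives $\mathbb EV\le\Delta$ when $C$ is large enough. Hence $\mathbb E\Omega\le2\Delta$.

*Line 3.* Sum Lemma 7 over the $E=\lceil CNK\rceil$ epochs and apply (14). The chosen state satisfies
$$\mathbb E\big[\|c-x^*\|^2+V\big]\le\frac{128N\Delta}E+\frac{256N^2\sigma^2}{S_1}\le\Big(\frac\epsilon{16}\Big)^2 .$$

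*Line 4.* The center stays fixed. Iterating (15) with $S_2$ gives $\mathbb EV\le(\epsilon/(28\kappa))^2$.

*Line 5.* Since $u\in\partial\tilde\psi(\hat x)$, we have
$$\nabla\tilde F(\hat x)+u-8(\hat x-c)\in\partial\Psi(\hat x).$$
Lemmas 5(c) and 6 give $\|\hat x-x^*\|\le\sqrt{V/2}$ and $\|u-u^*\|\le\sqrt{12\kappa V}$. As $\tilde F$ is $6\kappa$-smooth and $\nabla\tilde F(x^*)=-u^*$, it follows that
$$\mathrm{dist}(0,\partial\Psi(\hat x))\le8\|c-x^*\|+14\kappa\sqrt V .$$
The expectation of the right side is at most $\epsilon$.

There are $O(N(K+\Lambda))$ epochs in total, which gives the proximal count. By Lemma 8, the number of stochastic gradients is
$$O\big(\kappa K\sqrt{S_1}+\Lambda(S_2+\kappa\sqrt{S_2})\big).$$
Substituting $S_1$ and $S_2$ gives the stated bound. ∎
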